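# Inductive Coordinated Attack in Finite-State Frames: Transfinite Tolerances and Independence from ZFC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Imagine two observers, each watching a private stream of symbols. A finite automaton, known to both, specifies which pairs of streams can occur. Without communicating, they must converge to the same verdict on a hypothesis, and they may converge on affirming it only if it is true. Where can they succeed, and how many mind changes must they tolerate? Namachivayam 2026 shows that with finitely many worlds and high enough tolerances, they can succeed exactly where the hypothesis can become common inductive knowledge. Equivalently, Lewis' definition of common knowledge then agrees with the fixed point definition. We determine how badly this fails when the worlds and the hypothesis are given by Büchi automata. For every lightface $\Sigma^1_2$ set $A$, we build a two-agent frame in which the hypothesis can become common inductive knowledge wherever it holds. Yet at every positive tolerance, the agents can succeed in such a world iff a publicly observed stream lies in $A$. Hence, if ZFC is consistent, there is a frame for which it cannot decide whether the two definitions agree. At each finite positive tolerance, solvability is $\Sigma^1_2$-complete and agreement of the definitions is $\Pi^1_3$-complete. When the set of worlds is closed, the least ordinal tolerances of solvable instances have supremum exactly $\delta^1_2$, far above the computable ordinals.

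## 1 Introduction

Namachivayam 2026, cited below as [N], compares two accounts of when inductive learners can come to have common knowledge of a proposition $P$:

1. Following Lewis 1969, $\mathbf L(P)$ holds when some true witness generates common inductive knowledge of $P$.
2. $\mathbf C(P)$ is the largest subset of $P$ that everyone can inductively know whenever it holds.

The first account depends on the agents' switching tolerances. It describes the worlds where some protocol for inductive coordinated attack succeeds. The second is the same for all positive tolerances. We always have $\mathbf L(P)\subseteq\mathbf C(P)$, and [N, Theorem 7.2] gives equality when there are finitely many worlds and the tolerances are high enough. That paper closes with the expectation that its results will largely extend to ordinal tolerances.

With finitely many worlds, however, each agent eventually receives a last piece of information. The natural next case is that of *finite-state* frames, where inquiry goes on forever but the possible observations and the proposition $P$ are described by Büchi automata. For two agents in such frames, we prove:

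- Every $\Sigma^1_2$ set of reals is the set of public streams on which some instance of coordinated attack can succeed. This holds for all positive tolerances at once, even though $\mathbf C(P)=P$ (Theorem 6.0).
- In one frame, at every positive tolerance, $\mathbf L(P)=\mathbf C(P)$ iff every real is constructible (Theorem 7.0).
- At each finite positive tolerance, solvability is $\Sigma^1_2$-complete and the equation $\mathbf L(P)=\mathbf C(P)$ is $\Pi^1_3$-complete (Theorem 7.1).
- In closed frames, a solvable instance is solvable with a tolerance below $\delta^1_2$, and no smaller bound works (Theorem 7.2).

With one agent, or with all tolerances $0$, the two accounts coincide in every frame [N, Lemmas 4.1 and 4.2, Theorems 4.5 and 7.0]. So, for equal tolerances, independence from ZFC appears at the first place it could: two agents who may each switch once.

The closest earlier lower bounds that we know of are due to Berwanger & van den Bogaard 2018. Their two observers make one irrevocable decision after a finite play, and solvability is undecidable. We borrow from this tradition the idea of running a computation along a chain of indistinguishable worlds; see also Janin 2007, on games without computable winning strategies, and Yin 2026. In the games of Berwanger & van den Bogaard, common knowledge settles which decisions are safe. In our frames $\mathbf C(P)=P$, and the whole difficulty lies in convergence.

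Finkel 2011 obtained independence results for counter automata and asynchronous two-tape automata by encoding definable sets of reals, and we follow that general method. Our use of cuts in an interval is close in spirit to the study of connectedness, which Debs & Saint Raymond 2020 place at the second projective level.

## 2 Pre-Theory

Suppose that worlds carry labels, which are non-negative dyadic rationals. Suppose also that the agents' uncertainty about each other connects all worlds with the same label. A protocol must then select a set $U$ of labels on which to attest.

Nature may postpone its choice of label. The evidence can point to $d_0$ for as long as nature likes, then to $d_1$, and so on. For the agents to converge, the truth value of '$d_k\in U$' must stabilize along every sequence available to nature.

We will arrange that validity excludes all large integers from $U$. Nontriviality puts some label into $U$, so $U$ has a boundary point somewhere. We let nature oscillate around the point with binary digits $z$ for as long as it can exhibit ever longer paths through a tree $T(x,z)$. Here $x$ is a stream that both agents see. The agents can therefore place their boundary at $z$ only if $T(x,z)$ has no infinite branch, and the existence of such a $z$ is an arbitrary $\Sigma^1_2$ condition on $x$.

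If nature is obliged to keep extending its path, one switch will suffice whenever success is possible. If nature may stall forever, the agents must pay for the rank of the tree in mind changes.

The next section fixes definitions. Sections 4 and 5 build the frames, Section 6 analyzes their protocols, and Section 7 derives the lower bounds.

## 3 Topology & Learning

We write $\sigma|m$ for the first $m$ terms of a sequence, whose positions start at $0$. A *real* is an element of $2^\omega$. All pointclasses are lightface.

A *finite-state frame* consists of a finite alphabet $\Sigma$ and a non-empty ω-regular set $\Omega\subseteq\Sigma^\omega\times\Sigma^\omega$. That is, $\Omega$ is accepted by a Büchi automaton reading one pair of letters at each step. In the world $w=(w_a,w_b)$, Alice observes $w_a$ and Bob observes $w_b$. The information basis $\mathcal E_i$ consists of the non-empty sets
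$$[\pi]_i=\{w\in\Omega:\pi\text{ is a prefix of }w_i\},\qquad \pi\in\Sigma^*.$$
The frame is *closed* if $\Omega$ is closed in the product topology. An *instance* is a finite-state frame together with an ω-regular $P\subseteq\Omega$, both presented by automata.

A *strategy* for $i$ is a map $s:\mathcal E_i\to\{\text{Yes},?\}$. We say:

- $s$ *converges* at $w$ if $s([w_i|m]_i)$ is eventually constant.
- Evidence is *active* if it is contained in some evidence on which $s$ says Yes.
- A *counter* for $s$ assigns ordinals $\rho(E)$ to active evidence so that $E'\subseteq E$ implies $\rho(E')\le\rho(E)$, strictly if $s(E')\ne s(E)$.
- $s$ has *tolerance* $\alpha$, for an ordinal $\alpha$, if it has a counter with values at most $\alpha$.
- $s$ has *tolerance* $\infty$ if it converges in every world.

Ordinal counters are due to Freivalds & Smith 1993. We place $\infty$ above all ordinals.

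A *protocol* is a pair $(s_a,s_b)$ of everywhere convergent strategies. It has tolerance $\alpha$ if both strategies do. It *solves* the instance if the two sets of worlds on which the strategies converge to Yes are equal (agreement), contained in $P$ (validity), and non-empty (nontriviality). This common set is its *success set*.

Let $\mathbf L_\alpha(P)$ be the union of the success sets of solutions with tolerance $\alpha$. For finite $\alpha$ this is Lewis' operator, by Lemma 3.0 below and [N, Theorems 7.0 and 7.1]. Throughout, $\mathbf C$ is the operator for positive tolerances. By [N, Lemma 4.4 and Theorem 4.5], $\mathbf C(P)$ is the largest subset of $P$ that is, in each agent's topology, a union of differences of two open sets.

We use the following standard facts; see Thomas 1990, Moschovakis 2009, and Jech 2003, Chapter 25.

- **F1.** A set of ω-words definable in monadic second-order logic over $(\mathbb N,<)$ is effectively ω-regular. The ω-regular sets are uniformly arithmetical, and their emptiness and inclusion problems are decidable.
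- **F2.** For every $\Sigma^1_2$ set $A\subseteq2^\omega$ there is a non-empty primitive recursive tree $T$ on $2\times2\times\mathbb N$ such that
$$x\in A\iff T(x,z)\text{ is well-founded for some }z\in2^\omega.$$
Here $T(x,z)$ consists of the sequences $v$, of any length $k$, with $(x|k,z|k,v)\in T$. This is uniform in integer parameters.
- **F3.** Every non-empty $\Pi^1_1$ set of reals has a $\Delta^1_2$ member. A set of integers that is $\Delta^1_2$ relative to a $\Delta^1_2$ real is itself $\Delta^1_2$.
- **F4.** Provably in ZFC, '$x$ is constructible' is $\Sigma^1_2$ and '$x=0^\#$' is $\Pi^1_2$.

The ordinal $\delta^1_2$ is the supremum of the order types of $\Delta^1_2$ well-orderings of the integers. It is countable and exceeds the first non-computable ordinal. We code strategies as functions on finite words. By F1, it is decidable when two words name the same evidence.

**Lemma 3.0:**

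1. For finite $n$, a strategy has tolerance $n$ iff it has at most $n$ switches after saying Yes, in the sense of [N].
2. A strategy with an ordinal tolerance converges everywhere.
3. In a closed frame, an everywhere convergent strategy has a countable ordinal tolerance. If the strategy is $\Delta^1_2$, it has a tolerance below $\delta^1_2$.

<u>Proof</u>

Write $E'\lhd E$ when $E$ is active, $E'\subseteq E$, and $s(E')\neq s(E)$. A counter strictly decreases along $\lhd$. Conversely, if $\lhd$ is well-founded then its rank function is a counter: when active $E'\subseteq E$ receive the same verdict, every $\lhd$-predecessor of $E'$ is a $\lhd$-predecessor of $E$.

A descending $\lhd$-sequence either starts with Yes or can be given an extra first term so that it does. This proves 1. Divergence in a world produces an infinite descending sequence, which proves 2.

In a closed frame evidence is compact, so the terms of an infinite descending sequence share a world $w$. They have the form $[w_i|m]_i$ for strictly increasing $m$, so $s$ diverges at $w$. Thus, for an everywhere convergent $s$, the relation $\lhd$ is well-founded on a countable set. If $s$ is $\Delta^1_2$, the Kleene–Brouwer ordering of the finite descending sequences is a $\Delta^1_2$ well-ordering whose type bounds all ranks. □

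Call two worlds *adjacent* if some agent observes the same stream in both. A *component* is a connected component of this graph.

**Lemma 3.1:** $\mathbf C(P)$ is the union of the components contained in $P$, and $\mathbf L_\infty(P)\subseteq\mathbf C(P)$.

<u>Proof</u>

Each set $\{w':w'_i=w_i\}$ is closed for $i$, hence a difference of open sets. Every difference of open sets for $i$ is a union of sets of this form. This gives the first claim. By agreement and validity, every success set is a union of components contained in $P$. □

**Lemma 3.2:** Let $\alpha$ be finite or $\infty$. Uniformly in the instance, $\mathbf C(P)$ is $\Pi^1_1$ and $\mathbf L_\alpha(P)$ is $\Sigma^1_2$. If $\mathbf L_\alpha(P)\neq\varnothing$, then some solution with tolerance $\alpha$ is $\Delta^1_2$.

<u>Proof</u>

A world lies in $\mathbf C(P)$ iff every finite path from it stays in $P$, which is $\Pi^1_1$ by F1. Finite tolerance is an arithmetical property of strategies. Convergence, agreement and validity each say that an arithmetical condition holds in all worlds. Hence the set of triples $(s_a,s_b,w)$ such that $(s_a,s_b)$ is a solution with tolerance $\alpha$ succeeding at $w$ is $\Pi^1_1$. Its projection is $\mathbf L_\alpha(P)$, and F3 gives the last claim. □

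Our last preliminary is the familiar demon argument of learning theory (Kelly 1996).

**Lemma 3.3:** Suppose $f:2^{<\omega}\to\{\text{Yes},?\}$ converges along every real. Let $M$ be the set of reals along which it converges to Yes. Then $M$ and its complement are not both dense.

<u>Proof</u>

Otherwise every string has proper extensions with each verdict. Choosing these alternately produces a real along which $f$ diverges. □

## 4 Pointers & Cuts

Fix a non-empty primitive recursive tree $T$ on $2\times2\times\mathbb N$. Fix also a primitive recursive map
$$m\mapsto(\operatorname{bit}(m),\operatorname{num}(m))\in\{0,1\}\times\mathbb N$$
that takes each value infinitely often.

Let $D$ be the set of non-negative dyadic rationals. For $j\in\mathbb N$ and a binary string $u$ of length $k$, put
$$I(j,u)=[\,j+0.u,\ j+0.u+2^{-k}\,].$$
Let $\operatorname{end}(j,u)$ be the left endpoint of this interval if $k$ is even, and the right endpoint if $k$ is odd.

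Given a real $x$, we assign a *pointer* $p_x(t)\in D$ to every binary string $t$. First, $p_x(1^j)=j$. Any other string has a unique expression
$$t=1^j0\ \ 0^{m_0}1\ \cdots\ 0^{m_{k-1}}1\ \ 0^m.$$
We say that $t$ *spells* $(j,u,v)$, where $u=(\operatorname{bit}(m_i))_{i<k}$ and $v=(\operatorname{num}(m_i))_{i<k}$. Take the largest $k'\le k$ with $(x|k',u|k',v|k')\in T$ and set
$$p_x(t)=\operatorname{end}(j,u|k').$$
Thus the pointer alternates between the two ends of a shrinking interval, and it freezes if the string leaves the tree.

Call a real *fair* if it has infinitely many 1s. Given $x$ and $U\subseteq D$, call $t$ *settled* if the pointers of its extensions, including $t$ itself, lie all inside $U$ or all outside $U$. Finally, define the *cut*
$$U_{j,z}=\{d\in D: d\le j+0.(z|k)\text{ for some }k\}.$$

**Lemma 4.0:** Suppose $T(x,z)$ is well-founded and $U=U_{j,z}$. Then every fair $\tau$ has a settled prefix. For every $\tau$, the truth value of $p_x(\tau|m)\in U$ is eventually constant. For $\tau=1^\omega$ it is eventually false.

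<u>Proof</u>

Every extension of $1^{j+1}$ has pointer at least $j+1$, hence outside $U$. This handles $1^\omega$. If $\tau$ is not fair, its pointer is eventually constant.

In the remaining case there are $j',z',y$ such that, for each $k$, some prefix of $\tau$ spells $(j',z'|k,y|k)$. If some $y|k$ is outside $T(x,z')$, the corresponding prefix has the same pointer as all its extensions.

Otherwise $y$ is a branch of $T(x,z')$, so $z'\ne z$. Choose $k$ with $z'|k\ne z|k$ and a prefix spelling $(j',z'|k,y|k)$. All its extensions have pointers in $I(j',z'|k)$. If this interval lies to the left of $I(j,z|k)$, all these pointers are in $U$. If it lies to the right, they are at least $j+0.(z|k)+2^{-k}$, which exceeds every member of $U$. □

**Lemma 4.1:** Suppose $\varnothing\ne U\subsetneq D$. Then there are $j,z,k_0$ such that for all $k\ge k_0$,
$$\operatorname{end}(j,z|k)\in U\iff k-k_0\text{ is even}.$$

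<u>Proof</u>

Choose one member and one non-member of $U$. Both are multiples of some $2^{-k}$. Between them lie two consecutive multiples of which exactly one is in $U$. These are the endpoints of an interval $I(j,u)$.

One half of this interval has the same pattern of membership at its left and right endpoints. Repeatedly choosing that half extends $u$ to a real $z$. From the length of $u$ onward, $\operatorname{end}(j,z|k)$ alternates between $U$ and its complement. □

## 5 Frames

A finite automaton cannot compute pointers. We will instead spread each computation over a component, so that the automaton only checks single steps. Every configuration of the machine will occur, including unreachable ones, so we need a machine that halts from all of them.

Number $D$ bijectively as follows. Write $d=j+0.u$, with $u$ empty or ending in 1, and apply Cantor's pairing function to $(j,\sum_i u(i)2^i)$.

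**Lemma 5.0:** From $T$ one can construct a deterministic machine with finitely many lines, registers $r_1,\dots,r_h$, and oracles $x,\tau$, such that:

1. A step changes each register by at most 1. It depends only on the current line, which registers are zero, and the bits $x(r_\ell),\tau(r_\ell)$.
2. The machine reaches its halting line from every line, for all register contents and oracles.
3. Started on its first line with $r_1=m$, it halts with the number of $p_x(\tau|m)$ in $r_1$, whatever the other registers initially contain.

<u>Proof</u>

The number of $p_x(\tau|m)$ is a primitive recursive function of codes for $x|m$ and $\tau|m$. Every primitive recursive function is computed by a loop program (Meyer & Ritchie 1967). Precede this program by instructions that clear $r_2,\dots,r_h$ and by a loop that reads the two codes from the oracles.

Express the result using increments, increments conditional on an oracle bit, concatenation, and the construction

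> while $r>0$: decrement $r$, then run $B$,

where $B$ does not change $r$. Clearing and copying registers can be expressed this way. So can a bounded loop, using a fresh copy of its loop variable.

Properties 1 and 3 are immediate. Property 2 follows by induction on the program. If execution begins inside $B$, it finishes $B$ and then runs $B$ only finitely many more times. □

A *view* is a tuple $(x,\tau,\mu,q,\vec r)$. The reals $x,\tau,\mu$ are its *public*, *data* and *mark* streams. The symbol $q$ is a line of the machine or the new symbol $\mathsf{idle}$, and $\vec r\in(\mathbb N\cup\{\infty\})^h$. The view is *proper* if all its registers are finite.

We identify a view with the ω-word whose $k$th letter records $x(k),\tau(k),\mu(k),q$, and which registers exceed $k$. For a binary sequence with finitely many 1s, let $\operatorname{last}(\mu)$ be the position of its last 1, or $0$ if there is none.

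Two views with the same public stream are *linked* if they are equal or both improper. They are also linked if both are proper, corresponding registers differ by at most 1, and one of the following holds in some order:

1. Both are idle, with the same data and mark streams.
2. Both are idle, with the same data stream and registers. Their mark streams have a 1 at position $r_1$ and agree from there on.
3. The first is idle, its mark stream has finitely many 1s, and $r_1=\operatorname{last}(\mu)$. The second is identical except that $q$ is the first line.
4. The second results from the first by one step of the machine, with all streams unchanged.
5. Both are on the halting line, with the same $r_1$.

The worlds of the *closed frame of $T$* are all ordered pairs of linked views. The *fair frame of $T$* keeps only the pairs in which both data streams are fair. When discussing the fair frame, we consider only views with fair data streams.

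Proper views fall into three kinds:

- If $q$ is a line, the *label* of the view is the element of $D$ whose number is in $r_1$ when the machine, continued from $(q,\vec r)$, halts.
- If the view is idle and $\mu$ has finitely many 1s, its *label* is $p_x(\tau|\operatorname{last}(\mu))$.
- If the view is idle and $\mu$ has infinitely many 1s, it is *restless* and has no label.

A view is *good* if it is proper and is not a restless view with data stream $1^\omega$. In either frame, let $P$ be the set of worlds in which Alice's view is good.

**Lemma 5.1:** Both constructions are instances, and their automata can be computed from $T$. The closed frame of $T$ is closed.

<u>Proof</u>

Being a view, being linked, fairness and goodness are all first-order definable over $(\mathbb N,<)$ from the letters. So F1 gives the automata.

Suppose linked pairs $(\xi_k,\eta_k)$ converge to $(\xi,\eta)$. Then $\xi$ and $\eta$ are views with the same public stream. If both are improper, they are linked.

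Otherwise, say $\xi$ is proper. A finite prefix of $\xi$ determines its $q$ and $\vec r$, so $\xi_k$ eventually has these same values. The views $\eta_k$ are then proper, with bounded registers. Pass to a subsequence on which their $q$ and $\vec r$, and the clause and order witnessing the link, are constant. With these fixed, equality and each of clauses 1–5 are closed conditions on the streams. Hence $\xi$ and $\eta$ are linked. □

**Lemma 5.2:** In either frame, two views with the same public stream are joined by a chain of links iff one of the following holds:

- Both are improper.
- They have the same label.
- Both are restless, their data streams are equal, and their mark streams differ in finitely many places.

Consequently $\mathbf C(P)=P$.

<u>Proof</u>

The three conditions define an equivalence relation, and every link respects it. For clause 2, the two mark streams either have the same last 1 or both have infinitely many 1s and differ finitely. For clause 3, use Lemma 5.0. The other clauses are immediate.

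Conversely, improper views are linked directly. Clause 1 lets us change the registers of a proper idle view to any finite values. Clauses 3 and 4 then join every labelled view to a halting view, and repeated use of clause 5 joins any two halting views with the same label. For two restless views as described, move $r_1$ to a common 1 beyond all differences and use clause 2. These chains use only the data streams of their endpoints, so they also work in the fair frame.

Goodness is thus preserved by links. Alice's views in adjacent worlds are either equal or both linked to Bob's view. Hence $P$ is a union of components, and Lemma 3.1 applies. □

## 6 Inductive Coordinated Attack

Each agent can receive every view, because $(\xi,\xi)$ is a world. Since the public stream is unconstrained, $[\pi']_i\subseteq[\pi]_i$ holds for prefixes of views iff $\pi'$ extends $\pi$. We may therefore treat a strategy as an arbitrary function on such prefixes. Write $x(w)$ for the public stream of a world.

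**Lemma 6.0:** Suppose $T(x,z)$ is well-founded. Every $w\in P$ with $x(w)=x$ belongs to $\mathbf L_\infty(P)$ in the closed frame. In the fair frame, every such $w$ belongs to $\mathbf L_1(P)$.

<u>Proof</u>

Fix $j$ and put $U=U_{j,z}$. Let $Y$ consist of the views with public stream $x$ that either have a label in $U$, or are restless with $p_x(\tau|m)\in U$ for all large $m$. By Lemma 5.2, $Y$ is closed under links. By Lemma 4.0, its members are good.

Moreover, $w_a\in Y$ if $j$ is large enough. This is clear if $w_a$ has a label. If it is restless, its data stream begins with some $1^{j'}0$, and all its pointers are at most $j'+1$. It therefore suffices to give both agents a strategy converging to Yes on $Y$ and to ? elsewhere.

After $m$ letters, the strategy says ? if the public stream has departed from $x$ or the value of some register is not yet visible. Otherwise it acts as follows:

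- If $q$ is a line, say Yes iff the machine halts within $m$ steps, consults only oracle positions below $m$, and outputs the number of a member of $U$.
- If $q$ is idle, say Yes iff $p_x(\tau|\ell)\in U$, where $\ell=\operatorname{last}(\mu|m)$.

This has the required limit on improper views, on views with another public stream, and on labelled views. On a restless view $\ell$ tends to infinity, and Lemma 4.0 gives the required limit. This proves the claim for the closed frame.

In the fair frame, add one instruction: in the idle case, say ? until $\tau|m$ is settled. By Lemma 4.0 this changes no limits. We check that along every view, the times at which the strategy says Yes form an interval.

If $q$ is a line, a Yes is withdrawn only when the public stream departs from $x$, after which the verdict is ? forever. Suppose $q$ is idle, and consider the first time at which the registers are visible and the data prefix is settled. Until the public stream departs from $x$, only the first new mark can change the verdict, since all later marks select pointers on the same side of $U$. The verdicts therefore consist of a block of ?s, two constant blocks, and a final block of ?s, some of which may be absent. No such sequence contains Yes, ?, Yes in that order. So the strategy has tolerance 1. □

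For a well-founded tree, let $\operatorname{rk}(v)$ be the supremum of $\operatorname{rk}(v')+1$ over the children $v'$ of $v$. The rank of the tree is the rank of its root.

**Lemma 6.1:** Suppose, in either frame, that a solution succeeds in a world with public stream $x$. Then $T(x,z)$ is well-founded for some $z$. In the closed frame, if Alice's strategy has ordinal tolerance $\alpha$, then $z$ can be chosen so that $T(x,z)$ has rank below $\alpha+\omega$.

<u>Proof</u>

Let $Y$ be the set of views on which Alice converges to Yes. Agreement in the worlds $(\xi,\xi)$ shows that Bob converges to Yes on the same views. Agreement in the remaining worlds shows that $Y$ is closed under links. By validity, its members are good.

Every $d\in D$ labels some view with public stream $x$. By Lemma 5.2, either all or none of these views lie in $Y$. Let $U$ be the set of $d$ for which all do.

We claim that each data stream $\tau$ of the frame satisfies one of the following:

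- **In:** $p_x(\tau|m)\in U$ for all large $m$, and every restless view with streams $x,\tau$ is in $Y$.
- **Out:** $p_x(\tau|m)\notin U$ for all large $m$, and no such view is in $Y$.

To see this, let
$$M=\{\mu:(x,\tau,\mu,\mathsf{idle},\vec0)\in Y\}.$$
Alice's verdict after $m$ letters of such a view is a function of $\mu|m$, so Lemma 3.3 applies to $M$. If $p_x(\tau|m)\in U$ for infinitely many $m$, then $M$ is dense: any string can be extended so that its last 1 falls at one of these positions. If some restless view with streams $x,\tau$ is in $Y$, then $M$ contains all finite modifications of its mark stream and is again dense. Thus Out holds unless $M$ is dense. Symmetrically, In holds unless the complement of $M$ is dense. The claim follows.

By assumption $Y$ contains a view with public stream $x$. Either its label is in $U$, or it is restless and its data stream satisfies In. So $U\ne\varnothing$. The stream $1^\omega$ satisfies Out, because its restless views are not good. So $U\ne D$.

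Take $j,z,k_0$ from Lemma 4.1. If $T(x,z)$ had an infinite branch $y$, some fair $\tau$ would have prefixes spelling $(j,z|k,y|k)$ for every $k$. Their pointers $\operatorname{end}(j,z|k)$ would lie infinitely often in $U$ and infinitely often outside it, contradicting the claim. Hence $T(x,z)$ is well-founded.

Now work in the closed frame, and let $\rho\le\alpha$ be a counter for Alice. Consider only idle views with public stream $x$ and zero registers. For $v\in T(x,z)$ of length $k$, call a prefix of such a view a *$v$-prefix* if its data part spells $(j,z|k,v)$ and Alice says Yes on it exactly if $\operatorname{end}(j,z|k)\in U$.

Any prefix whose data part spells $(j,z|k,v)$ extends to a $v$-prefix. Indeed, continue its data stream with $0^\omega$ and its mark stream with $10^\omega$. The resulting view belongs to the closed frame and has label $\operatorname{end}(j,z|k)$, so Alice eventually gives the required verdict.

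If $v'$ is a child of $v$, every $v$-prefix extends to a $v'$-prefix. For each value of $(\operatorname{bit},\operatorname{num})$ has arbitrarily large codes, so the current block of zeros can be completed to spell the next entry, and the preceding paragraph applies. When $k\ge k_0$, Alice's verdicts on these two prefixes differ. Induction on rank now gives
$$\rho([\pi]_a)\ge\operatorname{rk}(v)$$
for every active $v$-prefix $\pi$ with $v$ of length at least $k_0$.

Every node of length $k_0$ has a $v$-prefix, and Alice says Yes on it. All these nodes therefore have rank at most $\alpha$. So the root has rank at most $\alpha+k_0$. □

**Theorem 6.0:** From a definition of a $\Sigma^1_2$ set $A\subseteq2^\omega$ one can compute two instances, the second of them closed, with the following properties. In both, the agents observe a common stream $x(w)$, every real is $x(w)$ for some $w\in P$, and $\mathbf C(P)=P$. Moreover,
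$$\mathbf L_\alpha(P)=\{w\in P:x(w)\in A\}$$
holds in the first instance for every tolerance $\alpha\ge1$, and in the second for every tolerance $\alpha\ge\omega_1$.

<u>Proof</u>

Choose $T$ by F2 and take its fair and closed frames. Halting views give worlds of $P$ with any public stream, and Lemma 5.2 gives $\mathbf C(P)=P$. Lemma 6.1 gives the inclusion from left to right. Lemma 6.0 gives the reverse inclusion, using Lemma 3.0 for the closed frame. □

In the first instance $\mathbf L_1(P)=\mathbf L_\infty(P)$, so the conclusion also holds when Alice and Bob have different positive tolerances.

## 7 Independence & Lower Bounds

Taking $A=\varnothing$ already gives a closed instance with $\mathbf C(P)=P\neq\varnothing$ that no convergent protocol solves. Other choices of $A$ give much more.

**Theorem 7.0:**

1. There is an instance for which ZFC proves that, for every tolerance $\alpha\ge1$,
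$$\mathbf L_\alpha(P)=\mathbf C(P)\iff\text{every real is constructible}.$$
2. There is a closed instance for which ZFC proves that $\mathbf L_\alpha(P)=\mathbf C(P)$ holds for all sufficiently large ordinals $\alpha$ iff every real is constructible.

If ZFC is consistent, it therefore decides neither the equation in 1 nor the eventual equality in 2. Both equivalences also hold, for other instances, with '$0^\#$ does not exist' in place of 'every real is constructible.'

<u>Proof</u>

Theorem 6.0 is a theorem of ZFC. For its instances and tolerances, $\mathbf L_\alpha(P)=\mathbf C(P)$ iff $A=2^\omega$. By F4 we may take $A$ to be the set of constructible reals, or the set of reals that are not $0^\#$. By the theorems of Gödel and Cohen, the statement that every real is constructible and its negation are both consistent relative to ZFC. □

In the instances for $0^\#$, the two accounts of common knowledge agree at the stated tolerances if every set is constructible. They disagree if there is a measurable cardinal.

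**Theorem 7.1:** Fix $\alpha$ to be a positive integer or $\infty$. Under computable many-one reductions:

1. The set of instances solvable with tolerance $\alpha$ is $\Sigma^1_2$-complete.
2. The set of instances with $\mathbf L_\alpha(P)=\mathbf C(P)$ is $\Pi^1_3$-complete.

For $\alpha=\infty$, both statements remain true for closed instances.

<u>Proof</u>

The two properties say
$$\exists w\ \big(w\in\mathbf L_\alpha(P)\big)\qquad\text{and}\qquad\forall w\ \big(w\notin\mathbf C(P)\ \text{or}\ w\in\mathbf L_\alpha(P)\big).$$
Lemma 3.2 gives the upper bounds.

For a $\Sigma^1_2$ set $B\subseteq\mathbb N$, the sets $A_e=\{x:e\in B\}$ are uniformly $\Sigma^1_2$. The first instance that Theorem 6.0 assigns to $A_e$ is solvable with tolerance $\alpha$ iff $e\in B$.

A $\Pi^1_3$ set has the form $\{e:A'_e=2^\omega\}$ for uniformly $\Sigma^1_2$ sets $A'_e$. The first instance assigned to $A'_e$ satisfies the equation iff $A'_e=2^\omega$.

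For $\alpha=\infty$, the closed instances serve equally well. □

Lemma 3.2 says that a solvable instance has a $\Delta^1_2$ solution. No single oracle of that complexity suffices for all instances.

**Corollary 7.0:** For every $\Delta^1_2$ real $g$, some instance is solvable with tolerance 1 but has no solution, of any tolerance, computable from $g$.

<u>Proof</u>

Suppose otherwise. Take a $\Sigma^1_2$-complete $B$ and the first instances for the sets $A_e$ above. Then $e\in B$ iff some pair of programs with oracle $g$ computes a solution to the $e$th instance. For given programs this is a conjunction of $\Pi^1_1(g)$ conditions with nontriviality, which is $\Sigma^1_1(g)$. Thus $B$ is $\Delta^1_2$ relative to $g$. By F3 it is $\Delta^1_2$, a contradiction. □

Finally, we determine how high ordinal tolerances must go. By Lemma 3.0, a solvable closed instance is solvable with some ordinal tolerance. Call the least such ordinal its *cost*.

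**Theorem 7.2:** Every solvable closed instance has cost below $\delta^1_2$, and the supremum of these costs is $\delta^1_2$. Indeed, for every $\alpha<\delta^1_2$, some solvable closed instance has no solution in which Alice has tolerance $\alpha$, whatever Bob's tolerance.

<u>Proof</u>

By Lemma 3.2 a solvable instance has a $\Delta^1_2$ solution. In a closed frame, Lemma 3.0 gives both its strategies tolerances below $\delta^1_2$.

Now fix $\alpha<\delta^1_2$, and suppose every solvable closed instance has a solution in which Alice has tolerance $\alpha$. Let $B$ be $\Sigma^1_2$-complete, and let $T_e$ be uniformly chosen trees for $A_e=\{x:e\in B\}$. We claim that
$$e\in B\iff\text{some }T_e(x,z)\text{ is well-founded with rank below }\alpha+\omega.$$
The implication from right to left holds by the choice of $T_e$. If $e\in B$, the closed instance of $T_e$ is solvable by Lemma 6.0. Our supposition and Lemma 6.1 then give the right side.

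Choose a $\Delta^1_2$ well-ordering of type $\alpha+\omega$. The right side says that there exist $x$, $z$, and a map from $T_e(x,z)$ into this ordering that strictly decreases from parent to child. This is $\Sigma^1_1$ relative to the ordering. By F3, $B$ is $\Delta^1_2$, a contradiction. □

In particular, there is a closed finite-state instance that two agents can solve while changing their minds only finitely often in every world, but that they cannot solve with any computable ordinal as their tolerance.

## 8 Future Directions & Conclusion

The agreement between the two accounts of common inductive knowledge does not extend from finite frames to finite-state frames, and transfinite tolerances do not restore it. The operator $\mathbf C$ remains a matter of finite paths between worlds. Lewis' operator can express any $\Sigma^1_2$ condition, and whether it agrees with $\mathbf C$ can depend on the axioms of set theory.

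Our lower bounds at finite tolerances use a fairness condition, while those for closed frames allow unbounded tolerances. We have not determined the complexity of solvability for closed frames at a fixed finite tolerance, nor the case in which exactly one agent has tolerance $0$. We have also made no attempt to keep the automata small. For protocol design, the most useful next step would be to find a natural class of infinite frames in which nature cannot stage the oscillations of Section 4, and in which the conclusion of [N, Theorem 7.2] survives.

## 9 Bibliography

D. Berwanger & M. van den Bogaard (2018): *Consensus Game Acceptors and Iterated Transductions.* International Journal of Foundations of Computer Science 29. arXiv:1501.07131.

G. Debs & J. Saint Raymond (2020): *The Descriptive Complexity of Connectedness in Polish Spaces.* Fundamenta Mathematicae 249, 261–286.

O. Finkel (2011): *Some Problems in Automata Theory Which Depend on the Models of Set Theory.* RAIRO Theoretical Informatics and Applications 45. arXiv:1108.2864.

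R. Freivalds & C. H. Smith (1993): *On the Role of Procrastination in Machine Learning.* Information and Computation 107.

D. Janin (2007): *On the (High) Undecidability of Distributed Synthesis Problems.* Proceedings of SOFSEM 2007.

T. Jech (2003): *Set Theory*, third edition. Springer.

K. Kelly (1996): *The Logic of Reliable Inquiry.* Oxford University Press.

D. Lewis (1969): *Convention: A Philosophical Study.* Harvard University Press.

A. R. Meyer & D. M. Ritchie (1967): *The Complexity of Loop Programs.* Proceedings of the 22nd ACM National Conference.

Y. N. Moschovakis (2009): *Descriptive Set Theory*, second edition. American Mathematical Society.

[N] S. Namachivayam (2026): *Topological Semantics for Common Inductive Knowledge.* arXiv:2602.06927, April 2026 version.

W. Thomas (1990): *Automata on Infinite Objects.* Handbook of Theoretical Computer Science, Volume B. Elsevier.

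X. Yin (2026): *Decentralized Decision-Making for Finite-State Systems over Finite Alphabets is Undecidable.* arXiv:2606.18126.
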